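\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\Ex}{\mathbb E}

\title{Complete Tests for One-Way Markov Contagion under\\
Latent Homophily and Symmetric Selection on Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for contagion that allow arbitrary latent homophily can fail when friendships also depend on the behavior under study. We show that the two sources of confounding can be removed together. We consider pairs of actors with finitely many actions who, given arbitrary hidden traits, update independently by time-homogeneous Markov rules of order $\ell$ with positive probabilities. The probability of observing a tie may be any positive function of the traits and of the whole joint history, provided that it treats the two actors symmetrically within each window of $\ell+1$ waves. We give one statistic of $13\ell+6$ waves whose mean is zero if a model without contagion fits the observed distribution, and positive otherwise. It detects every form of one-way contagion, even if sign, strength and direction vary between pairs. For $\ell=1$ we determine exactly which symmetric measures of similarity can conceal mutual contagion, and no distance can. For binary actions and $\ell=1$, seven waves are necessary and sufficient to detect all one-way contagion. The seven-wave test also separates one-way logistic contagion from a hidden, time-varying environment that acts log-linearly and equally on both actors.
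\end{abstract}

Friends may behave alike because one influences the other, because they share hidden traits, or because pairs who behave differently stop being friends. Christakis and Fowler proposed to recognize influence by its direction~\cite{cf}, but Shalizi and Thomas showed that hidden traits can produce the asymmetry in regression coefficients on which that proposal relied~\cite{st}. Ver Steeg and Galstyan (VG) then found tests that remain valid for arbitrary hidden traits, provided that behavior follows a time-homogeneous Markov chain~\cite{vg}.

In their model the tie depends only on the traits, which excludes the third explanation. That explanation is a practical concern. Differences in body mass predict the end of friendships in the Framingham Heart Study~\cite{oc}, and Noel and Nyhan showed by simulation that such ``unfriending'' creates spurious evidence of influence~\cite{nn}. We show below that it also violates the equality that VG applied to the Framingham data. Indeed, if ties may depend freely on the history of similarity, then selection alone can account for any level of similarity between friends and any trend in it.

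This paper shows that, for Markov pairs with positive transition and selection probabilities, one-way contagion is nevertheless identified from a bounded number of waves. We need no model for the traits, and we ask only a symmetry of the selection mechanism. The proof places three copies of the influenced actor in a ring. If symmetric selection could imitate the influence, then passing influence clockwise would give the same process as passing it counterclockwise, and this forces the influence to vanish. In this setting, the idea that direction reveals contagion therefore has a version that is both valid and complete.

\section{Model and Method}\label{sec:model}

Alice and Bob take actions in a finite set $S$, with $|S|\ge2$ and $0\in S$, at waves $t=1,\dots,T$. A history is $x=(a,b)\in S^T\times S^T$, and $x_t=(a_t,b_t)$ is the joint state. Fix a memory length $1\le\ell<T$. A \emph{window} is a block of $\ell+1$ consecutive waves, and we write $a^{(t)}=(a_t,\dots,a_{t+\ell})$.

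The hidden traits of the pair form its \emph{type} $R$, which has an arbitrary distribution $\mu$ on an arbitrary measurable space. Given $R$, the dynamics are
\begin{equation}\label{eq:dyn}
P_R(x)=\pi_R(x_{1:\ell})\prod_{t=1}^{T-\ell}K_R(a^{(t)},b^{(t)}),
\qquad K_R(\alpha,\beta)=p_R(\alpha|\beta)\,q_R(\beta|\alpha).
\end{equation}
Here $q_R(\beta|\alpha)$ is the probability that Bob plays the last letter of $\beta$, given the first $\ell$ letters of $\alpha$ and $\beta$. Alice's rule $p_R$ is defined in the same way. We assume that $\pi_R,p_R,q_R$ are strictly positive and measurable in $R$. No uniform lower bound is needed.

Alice \emph{influences} Bob if $q_R(\beta|\alpha)$ depends on $\alpha$, and likewise in the other direction. A type is \emph{non-causal} if neither actor influences the other, and \emph{one-way} if at most one does. A model is non-causal, or one-way, if almost every type is. Otherwise a model \emph{has contagion}, or has mutual contagion, respectively. In a one-way model the direction may depend on $R$.

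We observe a pair only on the event $E$ that its tie is recorded, so the data follow
\begin{equation}\label{eq:obs}
P(x|E)\;\propto\;\int P_R(x)\,w_R(x)\,d\mu(R),\qquad 0<w_R(x)\le1 .
\end{equation}
For example, $K_R$ can describe the pair while the friendship lasts, and $w_R(x)$ the probability that it survives the history $x$. We write $\langle c\rangle$ for the mean of an observable $c(x)$ under Eq.~\ref{eq:obs}. Apart from positivity, the model of VG is the case in which $S=\{0,1\}$, $\ell=1$, only Alice has influence, and $w_R$ does not depend on $x$.

\begin{defn}\label{def:class}
Histories $(a,b)$ and $(\tilde a,\tilde b)$ belong to the same \emph{class} if
\begin{enumerate}
\item[(i)] $a$ and $\tilde a$ have the same first $\ell$ letters and contain each window equally often, and the same holds for $b$ and $\tilde b$; and
\item[(ii)] for every $t$, the unordered pairs $\{a^{(t)},b^{(t)}\}$ and $\{\tilde a^{(t)},\tilde b^{(t)}\}$ are equal.
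\end{enumerate}
Selection is \emph{symmetric} if every $w_R$ is constant on classes.
\end{defn}

Condition (i) is the joint partial exchangeability of VG, extended to order $\ell$. It also fixes the last $\ell$ letters of each sequence, because the window counts determine how often each block of length $\ell$ is entered and left.

Symmetric selection is a broad family. The tie may depend on the entire sequence of distances between $a_t$ and $b_t$, on which action the friends share when they agree, and on whether they change together. It may have hidden states and unlimited memory, and its rule may change with time. It may treat the two actors differently through their traits, their initial and final actions, and how often each takes or changes an action. What it may not do, beyond this, is depend on which actor played which part in a window. For instance, it may not reward Bob for following Alice more than Alice for following Bob.

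\begin{defn}
Contagion is \emph{identified with $T$ waves} in a family of models if no model of the family that has contagion gives the same distribution $P(x|E)$ as a non-causal model of the family.
\end{defn}

Non-causal dynamics are constant on classes by condition (i). We will often use the following converse:
\begin{equation}\label{eq:absorb}
\text{if almost every $P_R$ is constant on classes, then a non-causal model gives the same data.}
\end{equation}
To see this, let both actors choose uniformly at random, and use the symmetric weights $P_R(x)w_R(x)$.

\subsection{Simple Example}\label{sec:example}

Let $S=\{0,1\}$ and $\ell=1$, and write joint states as $00,01,10,11$ with Alice first. VG use the four-wave observable
\[
c^{(1)}=\big(\ind\{a_2=b_2\ne a_3=b_3\}-\ind\{a_2=b_3\ne a_3=b_2\}\big)
\big(1-\ind\{a_1\ne a_4\}\ind\{b_1\ne b_4\}\big),
\]
whose mean is zero under latent homophily alone. Now let the actors toss independent fair coins, and let the tie survive each wave of disagreement with probability $\rho\in(0,1)$. Among surviving pairs the waves are independent, with weights $1,\rho,\rho,1$ on the four joint states. Hence
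\[
\langle c^{(1)}\rangle=\frac{(1-\rho)(1+4\rho+\rho^2)}{4(1+\rho)^3}>0,
\]
although there is no contagion.

To find a comparison that survives selection, let $\theta^B_i$ be the odds that Bob leaves state $i$ when Alice is in state $1-i$, divided by the same odds when she is in state $i$. Alice has no influence exactly when $\theta_0^B=\theta_1^B=1$. Let $m_i^B(x)$ count the steps at which Bob leaves $i$ while Alice is in $1-i$. Define $\theta_i^A$ and $m_i^A$ in the same way. Writing each probability of moving as the probability of staying times the odds of moving gives
\begin{equation}\label{eq:binary}
P_R(x)=g_R(x)\prod_{i=0,1}(\theta_i^A)^{m_i^A(x)}(\theta_i^B)^{m_i^B(x)} .
\end{equation}
The factor $g_R>0$ depends only on $x_1$, each actor's transition counts, and the number of visits to each joint state before wave $T$. Those visits are determined by the numbers of $t<T$ with $a_t=1$, with $b_t=1$, and with $a_t\ne b_t$. So $g_R$ is fixed by condition (i) and the pattern of agreement.

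Consider the two histories
\begin{equation}\label{eq:gamma0}
\gamma_0^+=(00,10,01,00),\qquad \gamma_0^-=(00,01,10,00).
\end{equation}
In both, each actor tries action 1 once, and they differ only in who goes first. They lie in one class, so their weights are equal, while Eq.~\ref{eq:binary} gives $P_R(\gamma_0^+)/P_R(\gamma_0^-)=\theta_0^B/\theta_0^A$. Exchanging the actions 0 and 1 gives histories $\gamma_1^\pm$ with ratio $\theta_1^B/\theta_1^A$.

Two problems remain. Influences of opposite sign or direction may cancel in the average over $R$. Also, with more actions or longer memory, it is not clear that such comparisons reveal every kind of influence. We address these in turn.

\subsection{Preventing Cancellation}\label{sec:switch}

A \emph{switch} is a pair of distinct joint words $\gamma^+,\gamma^-$ of length $\ell+N$ that lie in one class, and that both begin and end with one and the same block of $\ell$ joint states. Let $D(R)$ be the sum of $\log K_R$ over the windows of $\gamma^+$, minus the corresponding sum for $\gamma^-$. For a non-causal type, $D=0$ by condition (i).

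The $j$th \emph{slot} of a history consists of waves $(j-1)N+1,\dots,jN+\ell$. Put $\xi_j=\pm1$ if this slot shows $\gamma^\pm$, and $\xi_j=0$ otherwise.

\begin{lemma}\label{lem:switch}
Suppose that selection is symmetric. Given $R$, $E$ and the set of slots with $\xi_j\ne0$, the nonzero $\xi_j$ are independent with mean $\tau(R)=\tanh(D(R)/2)$. In particular, if $T\ge\ell+2N$, then
\begin{equation}\label{eq:square}
\langle\xi_1\xi_2\rangle=\Ex\big[\tau(R)^2\,\ind\{\xi_1\xi_2\ne0\}\,\big|\,E\big]\ge0,
\end{equation}
with equality if and only if $D(R)=0$ for $\mu$-almost every $R$.
\end{lemma}

\begin{proof}
Replacing $\gamma^-$ by $\gamma^+$ in slot $j$ can change only the waves $(j-1)N+\ell+1,\dots,jN$. These belong to no other slot, and every window that meets them lies inside slot $j$. The replacement therefore preserves the class of the whole history, and with it $w_R$, while it multiplies $P_R$ by $e^{D}$.

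Now condition also on all waves that the replacements in the nonzero slots leave fixed. The signs then have joint probability proportional to $\prod_j e^{\xi_jD/2}$, which proves the first claim and Eq.~\ref{eq:square}. The case of equality follows because the event $E\cap\{\xi_1\xi_2\ne0\}$ has positive probability for every type.
\end{proof}

\subsection{A Sufficient Family of Switches}\label{sec:ring}

Write $\zero$ for the window of $\ell+1$ zeros and $0^\ell$ for a block of $\ell$ zeros. For $u,v\in S^{\ell+1}$, not both $\zero$, define $\gamma^+_{uv}$ by
\begin{equation}\label{eq:triple}
\begin{array}{lccccccc}
\text{Alice:}&0^\ell&u&0^\ell&v&0^\ell&\zero&0^\ell\\
\text{Bob:}&0^\ell&v&0^\ell&\zero&0^\ell&u&0^\ell
\end{array}
\end{equation}
and obtain $\gamma^-_{uv}$ by exchanging the rows. Every window meets exactly one of the three inserted blocks. The two rows therefore contain each window equally often, which gives condition (i). Condition (ii) is immediate. So this is a switch with $N=6\ell+3$, and we denote its log ratio by $D_{uv}$.

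We call a type \emph{balanced} if $D_{uv}=0$ for all $u,v$. For the rest of this subsection we fix a type and drop the subscript $R$ from its rules. Define
\begin{equation}\label{eq:f}
\sigma(\alpha,\beta)=\log\frac{K(\alpha,\beta)}{K(\beta,\alpha)},\qquad
f(\alpha,\beta)=\sigma(\alpha,\beta)+\sigma(\beta,\zero)-\sigma(\alpha,\zero).
\end{equation}
We also regard $f$ as a function of a joint word $z=(z_0,\dots,z_\ell)\in(S^2)^{\ell+1}$.

\begin{lemma}\label{lem:telescope}
If the type is balanced, there is a function $M$ on $(S^2)^\ell$ such that
\begin{equation}\label{eq:cob}
f(z_0,\dots,z_\ell)=M(z_0,\dots,z_{\ell-1})-M(z_1,\dots,z_\ell).
\end{equation}
Moreover, $P_R$ is constant on classes for every $T$.
\end{lemma}

\begin{proof}
Let $o$ consist of $\ell$ copies of the joint state $(0,0)$. Adding the contributions of the three blocks in Eq.~\ref{eq:triple} shows that $D_{uv}$ is the sum of $f$ over the $2\ell+1$ windows of the word $ozo$, where $z=(u,v)$. This sum is thus zero for every $z$. That includes $z=(\zero,\zero)$, because $f(\zero,\zero)=0$.

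For $y\in(S^2)^\ell$, let $L(y)$ and $M(y)$ be the sums of $f$ over the $\ell$ windows of $oy$ and of $yo$, respectively. Then
\[
L(z_0,\dots,z_{\ell-1})+f(z)+M(z_1,\dots,z_\ell)=0 .
\]
Next take $z$ to be $y$ followed by $(0,0)$. The windows of $ozo$ are then those of $oy$, those of $yo$, and one window of zeros. Hence $L(y)+M(y)=0$, and Eq.~\ref{eq:cob} follows.

For the last claim, write
\[
2\log K(\alpha,\beta)=\log\big[K(\alpha,\beta)K(\beta,\alpha)\big]
+\big[\sigma(\alpha,\zero)-\sigma(\beta,\zero)\big]+f(\alpha,\beta),
\]
and sum over the windows of a history. The first sum is fixed by condition (ii) and the second by condition (i). The third telescopes to a function of the first and last $\ell$ waves. These waves, and hence also the factor $\pi_R(x_{1:\ell})$, are fixed by condition (i).
\end{proof}

The next lemma is the main step. It uses the fact that influence takes time, so that update rules can be joined in a cycle and still define a Markov chain.

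\begin{lemma}\label{lem:ring}
A balanced one-way type is non-causal.
\end{lemma}

\begin{proof}
Exchanging the names of the actors only changes the sign of each $D_{uv}$. We may therefore assume that $K(\alpha,\beta)=p(\alpha)q(\beta|\alpha)$.

Take any three windows $\alpha,\beta,\eta$ and add the values of $f$ around the triangle. The terms containing $\zero$ cancel, and so do the factors $p$. This leaves
\begin{equation}\label{eq:ring}
f(\alpha,\beta)+f(\beta,\eta)+f(\eta,\alpha)
=\log\frac{q(\beta|\alpha)\,q(\eta|\beta)\,q(\alpha|\eta)}
{q(\alpha|\beta)\,q(\beta|\eta)\,q(\eta|\alpha)} .
\end{equation}
Let $\omega,\omega'\in(S^\ell)^3$ list the first $\ell$ and the last $\ell$ letters of the three windows. The numerator in Eq.~\ref{eq:ring} is the transition probability $\Gamma(\omega,\omega')$ of a ring of three copies of Bob, each responding to the previous one. The denominator is the transition probability $\Gamma'(\omega,\omega')$ of the ring with its arrows reversed. Both are stochastic matrices, and they have the same support. They are irreducible, since any state can be reached in $\ell$ steps.

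Put $h(\omega_1,\omega_2,\omega_3)=\exp[M(\omega_1,\omega_2)+M(\omega_2,\omega_3)+M(\omega_3,\omega_1)]$. By Eqs.~\ref{eq:cob} and~\ref{eq:ring},
\[
\Gamma(\omega,\omega')\,h(\omega')=\Gamma'(\omega,\omega')\,h(\omega).
\]
Summing over $\omega'$ gives $\Gamma h=h$. Every successor of a maximizer of $h$ is then a maximizer, so irreducibility makes $h$ constant. Hence $\Gamma=\Gamma'$.

Finally, sum this equality over the last letters of $\alpha$ and $\eta$. The result is $q(\beta|\alpha)=q(\beta|\eta)$ for all $\alpha,\beta,\eta$, so Alice does not influence Bob.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Symmetric Selection Cannot Imitate One-Way Contagion}

Let $\xi_j^{uv}$ be the slot variables of the switch in Eq.~\ref{eq:triple}, and define
\begin{equation}\label{eq:c}
c(x)=\sum_{(u,v)\ne(\zero,\zero)}\xi_1^{uv}(x)\,\xi_2^{uv}(x).
\end{equation}
The words $\gamma^\pm_{uv}$ are all distinct. Words of the same sign are distinguished by their first inserted block, and $\gamma^+_{uv}=\gamma^-_{u'v'}$ would force $u=v=\zero$ in the other two blocks. Thus $c$ takes only the values $0,\pm1$. It equals $+1$ when the pair repeats a pattern in the same roles and $-1$ when the roles are reversed.

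\begin{theorem}\label{thm:main}
Consider any model given by Eqs.~\ref{eq:dyn} and~\ref{eq:obs} with symmetric selection, and let $T\ge13\ell+6$. Then $\langle c\rangle\ge0$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $\langle c\rangle=0$;
\item[(b)] almost every type is balanced;
\item[(c)] some non-causal model with symmetric selection gives the same $P(x|E)$.
\end{enumerate}
If the model is one-way, then $\langle c\rangle>0$ if and only if it has contagion.
\end{theorem}

\begin{proof}
Two slots occupy $\ell+2(6\ell+3)=13\ell+6$ waves. Applying Lemma~\ref{lem:switch} to each of the finitely many terms of Eq.~\ref{eq:c} gives $\langle c\rangle\ge0$ and the equivalence of (a) and (b). Lemma~\ref{lem:telescope} and Eq.~\ref{eq:absorb} show that (b) implies (c). Non-causal types are balanced, so (c) implies (a). The final statement follows from Lemma~\ref{lem:ring}.
\end{proof}

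The number of waves does not depend on the number of actions, the space of traits, or the memory of the tie. It must grow at least linearly in $\ell$, because the first $\ell$ waves have an arbitrary distribution. Since (b) implies (c) for every $T$, a longer study cannot reveal any contagion that $c$ misses.

\subsection{When Mutual Contagion Looks Like Selection}\label{sec:mutual}

For binary actions and $\ell=1$, a type is balanced exactly when
\[
\theta_0^A=\theta_0^B\quad\text{and}\quad\theta_1^A=\theta_1^B .
\]
Necessity follows from Lemma~\ref{lem:telescope} applied to $\gamma_0^\pm$ and $\gamma_1^\pm$. Sufficiency follows from Eq.~\ref{eq:binary}, since $m_i^A+m_i^B$ is constant on classes. In this case symmetric selection can imitate only influence that is perfectly reciprocal.

Even that influence can be detected if we know what the tie responds to. Let $\ell=1$, and let $\varphi(a,b)=\varphi(b,a)$ be any symmetric summary of a joint state. Define \emph{$\varphi$-classes} by replacing condition (ii) with the requirement that $\varphi(x_t)=\varphi(\tilde x_t)$ for all $t$. We speak of \emph{selection on $\varphi$} if every $w_R$ is constant on $\varphi$-classes. This is a special case of symmetric selection, and it still permits arbitrary dependence on the whole history of $\varphi$. Lemma~\ref{lem:switch} and Eq.~\ref{eq:absorb} hold for $\varphi$-classes with the same proofs.

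\begin{theorem}\label{thm:mutual}
Let $\ell=1$, let $\varphi$ be symmetric, and consider all models with selection on $\varphi$, including those with mutual contagion. Contagion is identified with some finite number of waves if and only if there is no nonconstant $\psi:S\to\mathbb R$ for which $\psi(a)+\psi(b)$ is a function of $\varphi(a,b)$. If $\varphi(a,a)$ does not depend on $a$, as for every distance, then $17$ waves suffice.
\end{theorem}

Selection on how alike two friends are therefore cannot imitate first-order contagion of any kind. Selection on their total consumption can.

\begin{proof}
We write $K(z,y)$ for the transition probability between joint states, and $q(s|a,b)$ for the probability that Bob plays $s$ after the joint state $(a,b)$.

Suppose that such a $\psi$ exists, and put $\Psi(a,b)=\psi(a)+\psi(b)$. Take a single type with a uniform initial state and
\[
K(z,y)=e^{\Psi(z)\Psi(y)}\Big/\sum_{y'}e^{\Psi(z)\Psi(y')}.
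\]
This kernel factors as in Eq.~\ref{eq:dyn}, and each actor influences the other. The probability of a history depends only on its sequence of values of $\varphi$. By Eq.~\ref{eq:absorb}, contagion is not identified for any $T$.

Now suppose that no such $\psi$ exists. Let $V$ be the space of functions $n:S^2\to\mathbb Q$ that sum to zero on each level set of $\varphi$, and let $n_A,n_B$ be the marginals of $n$. We claim that $n\mapsto(n_A,n_B)$ maps $V$ onto all pairs of rational vectors that each sum to zero. Otherwise there are $\psi_A,\psi_B$, not both constant, such that $\psi_A(a)+\psi_B(b)$ is orthogonal to $V$ and is therefore a function of $\varphi(a,b)$. Symmetry of $\varphi$ makes $\psi_A-\psi_B$ constant, and then $\psi=\psi_A$ contradicts our assumption.

Fix actions $s\ne s'$. Clearing denominators gives an integer-valued $n\in V$ with $n_A=0$ and $n_B=d(\delta_s-\delta_{s'})$ for some $d\ge1$, where $\delta$ denotes a point mass. After doubling $n$ and $d$ if necessary, we can write
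\[
n=\sum_{j=1}^{r}(\delta_{y_j}-\delta_{y_j'}),\qquad \varphi(y_j)=\varphi(y_j'),\qquad r\text{ even}.
\]
Fix joint states $z=(a,b)$ and $z'=(a',b)$ with $a\ne a'$. Let $\gamma^+$ start at $z$ and continue, for $j=1,\dots,r$, with
\[
(y_j,z',y_j',z')\ \text{ if $j$ is odd},\qquad (y_j',z,y_j,z)\ \text{ if $j$ is even}.
\]
Obtain $\gamma^-$ by exchanging $y_j$ and $y_j'$ in each of these blocks. Both words end at $z$, and they have the same sequence of values of $\varphi$.

Within each block, $y_j$ and $y'_j$ are followed by the same state. So $\gamma^+$ has, relative to $\gamma^-$, an excess of $n(y)$ transitions $z\to y$ and of $-n(y)$ transitions $z'\to y$ for each $y$, and no other difference in counts. Alice's own counts agree because $n_A=0$. Bob's agree because he has the same action in $z$ and $z'$. We thus have a switch with $N=4r$ and
\[
D=\sum_y n(y)\log\frac{K(z,y)}{K(z',y)}
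=d\,\log\frac{q(s|a,b)\,q(s'|a',b)}{q(s'|a,b)\,q(s|a',b)} .
\]
These quantities vanish for all $s,s',a,a',b$ exactly when Alice does not influence Bob. The same construction works with the actors exchanged. By Lemma~\ref{lem:switch}, the sum of $\langle\xi_1\xi_2\rangle$ over these finitely many switches is zero exactly for non-causal models. It requires $8r+1$ waves for the largest $r$ used.

If $\varphi$ is constant on the diagonal, we may take $n=\delta_{(s,s)}-\delta_{(s',s')}+\delta_{(s',s)}-\delta_{(s,s')}$. Then $r=2$, which gives $17$ waves.
\end{proof}

\subsection{The Exact Number of Waves for Binary Actions}

\begin{theorem}\label{thm:sharp}
Let $S=\{0,1\}$ and $\ell=1$.
\begin{enumerate}
\item[(a)] Among one-way models with symmetric selection, contagion is identified if and only if $T\ge7$.
\item[(b)] Among all models with selection on agreement, $\varphi(a,b)=\ind\{a=b\}$, contagion is identified if and only if $T\ge8$.
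\end{enumerate}
For each smaller $T$, the family contains a model in which every type has influence and yet $P(x|E)$ is uniform.
\end{theorem}

\begin{proof}
We prove sufficiency here and construct the uniform examples in Appendix~\ref{app:lower}.

(a) The pairs $\gamma_i^\pm$ of Sec.~\ref{sec:example} are switches with $N=3$ and $D=\log(\theta_i^B/\theta_i^A)$. For a one-way type, both values of $D$ vanish only if all four odds ratios equal one. Lemma~\ref{lem:switch} gives the result.

(b) Suppose that $T\ge8$ and that a model gives the same data as a non-causal one. In addition to $\gamma_0^\pm$ and $\gamma_1^\pm$, use the switch formed by $(10,11,00,10)$ and $(10,00,11,10)$, for which $D=\log(\theta_0^B/\theta_1^A)$. By Lemma~\ref{lem:switch}, the four odds ratios almost surely have a common value $\theta(R)$. Thus $P_R=g_R\theta^{m}$, where $m=m_0^A+m_1^A+m_0^B+m_1^B$. Consider the following three histories, extended by a common continuation if $T>8$:
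\[
\begin{array}{c|ccc}
 &x&x'&x''\\\hline
\text{Alice}&00111010&01100110&01011100\\
\text{Bob}&00110101&01101001&01010011
\end{array}
\]
In each, the actors start at $00$, agree for four waves and then disagree for four. The counts of the transitions $0\to0$, $0\to1$, $1\to0$, $1\to1$ are $(1,2,2,2)$ for Alice and $(1,3,2,1)$ for Bob. So the three histories lie in one $\varphi$-class, and a non-causal model gives them equal probability. Their first eight waves contribute $6$, $4$ and $2$ to $m$. Therefore
\[
0=P(x|E)-2P(x'|E)+P(x''|E)\;\propto\;\int P_R(x'')\,w_R(x'')\,(\theta^2-1)^2\,d\mu ,
\]
and $\theta=1$ almost surely.
\end{proof}

\subsection{A Changing Shared Environment}\label{sec:env}

VG point to common external causes, such as changing smoking laws, as a remaining threat to their tests. Our tests tolerate one infinite-dimensional family of such causes. Suppose that, given $R$ and the first $\ell$ waves, the actors' histories are independent, with laws
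\begin{equation}\label{eq:env}
P^A_R(a\,|\,a_{1:\ell})\propto\exp\sum_t\big[k_A(a^{(t)})+U_t(a^{(t)})\big],\qquad
P^B_R(b\,|\,b_{1:\ell})\propto\exp\sum_t\big[k_B(b^{(t)})+U_t(b^{(t)})\big].
\end{equation}
The real functions $k_A,k_B,U_1,U_2,\dots$ depend arbitrarily on $R$. Each pair thus has its own hidden environment, which can change freely from wave to wave. Only the difference between the two actors must be constant in time.

Eq.~\ref{eq:env} includes all positive time-homogeneous chains ($U_t=0$), two actors who follow the same positive time-varying rule ($k_A=k_B=0$), and the static logit model with individual effects and pair-by-wave effects. It has the form of the quadratic exponential panel model~\cite{bn}. The product of the two laws is constant on classes. By the argument for Eq.~\ref{eq:absorb}, such an environment cannot make $\langle c\rangle$ nonzero, even in combination with latent homophily and symmetric selection.

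Power needs a separate argument, because contagion in a changing environment is not of the form in Eq.~\ref{eq:dyn}. For $\ell=1$, each law in Eq.~\ref{eq:env} is a Markov chain with positive, time-dependent transition probabilities. We call it the actor's \emph{baseline}.

\begin{theorem}\label{thm:env}
Let $S=\{0,1\}$, $\ell=1$ and $T\ge7$, with a positive initial distribution and symmetric selection. Given $R$, let one actor follow the baseline in Eq.~\ref{eq:env}. Let the other update independently, with log odds of playing $1$ at wave $t+1$ equal to the baseline log odds plus $J(y_t-\kappa)$, where $y_t$ is the partner's action. The direction of influence, $J\in\mathbb R$ and $\kappa\in[0,1]$ may all depend on $R$. Then the switch in Eq.~\ref{eq:gamma0} satisfies $\langle\xi_1\xi_2\rangle\ge0$, with equality if and only if $J=0$ almost surely.
\end{theorem}

\begin{proof}
Fix $R$. Exchanging the actors leaves $\xi_1\xi_2$ unchanged, so we may assume that Bob is the one influenced. If his baseline is $q^0_t$, his transition probabilities are
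\[
q^0_t(b'|b)\,e^{J(a-\kappa)b'}/Z_t(ab),\qquad
Z_t(ab)=q_t^0(0|b)+q_t^0(1|b)\,e^{J(a-\kappa)} .
\]
The product of the two baseline laws is constant on classes. Replacing $\gamma_0^-$ by $\gamma_0^+$ in the slot that starts at wave $t$ therefore multiplies the weighted probability of the history by $e^{D_t}$, where
\[
D_t=J+\log\frac{Z_{t+2}(10)}{Z_{t+1}(10)}+\log\frac{Z_{t+1}(01)}{Z_{t+2}(01)} .
\]
If $J=0$, then $D_t=0$. Suppose that $J\ne0$. At every wave, $\log Z(10)$ lies between $0$ and $J(1-\kappa)$, and $\log Z(01)$ lies between $0$ and $-J\kappa$. Each lies strictly inside its interval unless that interval is a point. The lengths of the intervals add up to $|J|$, so $|D_t-J|<|J|$. Hence $D_t$ has the sign of $J$, whatever the environment does.

As in Lemma~\ref{lem:switch}, the mean of $\xi_1\xi_2$ given $R$, $E$ and $\xi_1\xi_2\ne0$ is $\tanh(D_1/2)\tanh(D_4/2)$. This is positive if $J\ne0$ and zero if $J=0$. The conditioning event has positive probability for every type, so averaging over $R$ completes the proof.
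\end{proof}

\subsection{Exact Tests and Bounds on Strength}

Under the null hypothesis, $c$ takes the values $+1$ and $-1$ with equal probability. For independent pairs, conditional on the number of nonzero values of $c$, the number equal to $+1$ is thus binomial with parameter $1/2$. The one-sided sign test is valid at every sample size. For independent, identically distributed pairs, its power tends to one whenever $\langle c\rangle>0$. The same applies to the seven-wave observables.

The switches also measure strength. In the binary first-order model of Eq.~\ref{eq:dyn} in which only Alice has influence, the switch $\gamma_i^\pm$ has $\tau=(\theta_i^B-1)/(\theta_i^B+1)$. This is Yule's coefficient for her causal effect on Bob when he is in state $i$. Let $T\ge3n+1$, and let $F$ be the event that $E$ occurs and $\xi_1\cdots\xi_n\ne0$. Lemma~\ref{lem:switch} gives
\[
\Ex[\xi_1\cdots\xi_k\,|\,F]=\Ex[\tau(R)^k\,|\,F],\qquad k=1,\dots,n .
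\]
The first $n$ moments of the causal effect are therefore point identified among the pairs in $F$. With seven waves and $n=2$,
\[
\operatorname*{ess\,sup}_R|\tau(R)|\;\ge\;\sqrt{\Ex[\xi_1\xi_2\,|\,F]} .
\]
This lower bound is positive for at least one $i$ whenever there is contagion. It is an equality when $|\tau|$ is the same for all types.

\section{Related work}\label{sec:related}

The closest work is that of VG~\cite{vg}. We take from them the Markov pair with unrestricted traits and the idea of testing it through partial exchangeability, which in turn rests on Diaconis and Freedman~\cite{df}. They obtain necessary conditions for the absence of contagion when ties depend only on traits. We allow ties to depend on outcomes, and we prove that the symmetries which survive still detect all one-way contagion.

Directional arguments appear in \cite{cf,akm} and are criticized in~\cite{st}. Our comparisons escape that criticism because they hold each actor's own transition counts fixed. Noel and Nyhan~\cite{nn} demonstrate the bias caused by unfriending, and actor-based models~\cite{ssp} address selection on outcomes with a parametric model for ties and behavior. Later approaches to latent homophily estimate the traits from the network~\cite{ms}, use negative controls~\cite{et}, or bound the strength of confounding in a fixed network~\cite{clark}. These approaches do not allow an unspecified dependence of the observed ties on the history of outcomes.

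Comparing histories with equal sufficient statistics is the classical conditional likelihood method for panels~\cite{chamberlain}. Honor\'e and Kyriazidou~\cite{hk} identify the common coefficients of a bivariate dynamic logit model with fixed effects from four waves; see also~\cite{hhkw}. The four-wave comparison in Sec.~\ref{sec:example} is of this kind. Dano, Graham and Sbai Sassi~\cite{dgs} use conditional likelihood to separate homophily from transitivity in tie formation, and Browning and Carro~\cite{bc} study binary Markov panels in which every transition probability is heterogeneous. That odds ratios can survive outcome-dependent sampling is also well known~\cite{dkk}.

Our proofs use several standard ideas. Eq.~\ref{eq:square} is the familiar fact that the product of two conditionally independent copies has nonnegative mean. The three blocks in Eq.~\ref{eq:triple} implement Kolmogorov's cycle criterion~\cite{kelly}, which for square tables characterizes quasi-symmetry~\cite{caussinus}. Eq.~\ref{eq:cob} is an instance of the principle that a function with zero sums around cycles is a difference of potentials. Lemma~\ref{lem:ring} has a linear analogue in the validity of time reversal for one-way autoregressions~\cite{winkler}, where the concern is the mixing of measured signals.

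\section{Discussion}

For the Markov pairs studied here, latent homophily and symmetric selection can explain any pattern of similarity between friends, but they cannot explain one-way influence. What reveals it is that the same friend tends to take the same role when a pattern of behavior recurs. Theorem~\ref{thm:main} shows that this one tendency captures everything that distinguishes such a model from a non-causal one.

The assumptions matter. The actors must be Markov of known maximal order at the observed waves, and selection must act through the traits and the observed actions, not through unobserved behavior between waves. Positivity excludes irreversible adoption. The power results concern pairs and do not account for influence by third parties. Eq.~\ref{eq:env} does not cover unequal exposure to the environment, nor in general the usual dynamic logit model with both individual and time effects.

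Finally, these are identification results, and we have not analyzed data. The patterns in Eq.~\ref{eq:triple} can be very rare, so large samples may be needed, and we do not claim that $13\ell+6$ or $17$ is optimal. Our example does not show that the Framingham finding of VG is spurious, only that their observable cannot exclude unfriending. The comparison in Eq.~\ref{eq:gamma0} is valid under symmetric unfriending, and it needs only the four waves that they used.

\appendix
\section{Hiding Contagion in Short Studies}\label{app:lower}

We complete the proof of Theorem~\ref{thm:sharp}. Throughout, ``class'' means $\varphi$-class for agreement. Weights that are constant on these classes are also symmetric. Recall from Sec.~\ref{sec:example} that $g_R$ and the number of visits to each joint state before wave $T$ are constant on a class. So is the final state.

Put $\nu(\theta)=1/(1+\theta)$. For every $\lambda>1$,
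\begin{equation}\label{eq:mix}
\sum_{\theta\in\{\lambda,1/\lambda\}}\nu(\theta)\,\theta^{k}=1\qquad\text{for }k=0,1 .
\end{equation}

\paragraph{One-way contagion with $T\le6$.}
We claim that $m_0^B$ varies by at most one within a class. Tabulate $(a_t,b_{t+1})$ over the waves $t<T$ with $b_t=0$. This $2\times2$ table has $m_0^B$ as one cell, and its margins are constant on the class.

If two histories in the class had values of $m_0^B$ differing by at least two, then every cell of their tables would differ by at least two. Bob would then have at least two transitions $0\to0$ and at least two transitions $0\to1$. He needs a transition $1\to0$ between the latter two. So $T=6$, and these five are all of his transitions. His sequence must then end at $1$, and since it has no transition $1\to1$, its last step is $0\to1$ throughout the class. The value $b_5=0$ and the pattern of agreement fix $a_5$, so this step contributes a constant to $m_0^B$. Only one other step can contribute, which is a contradiction. The same argument applies to $m_1^B$.

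Take four equally likely types with $\theta_0^A=\theta_1^A=1$ and $(\theta_0^B,\theta_1^B)\in\{\lambda,1/\lambda\}^2$. Let $\underline m_i(x)$ be the minimum of $m_i^B$ on the class of $x$, and set
\[
w_R(x)=\frac{\varepsilon}{g_R(x)}\prod_{i=0,1}\nu(\theta_i^B)\,(\theta_i^B)^{-\underline m_i(x)},
\]
with $\varepsilon>0$ small enough that all weights are at most one. These weights are positive and constant on classes. Since $m_i^B-\underline m_i\in\{0,1\}$, Eqs.~\ref{eq:binary} and~\ref{eq:mix} give $\sum_RP_R(x)w_R(x)=\varepsilon$ for every $x$.

\paragraph{Mutual contagion with $T\le7$.}
Take two equally likely types, in each of which all four odds ratios equal $\theta\in\{\lambda,1/\lambda\}$. Then $P_R=g_R\theta^m$, where $m$ counts individual moves out of a state of disagreement.

Let $n_+$ and $n_-$ count the steps at which both actors move, starting from agreement and from disagreement respectively. Exactly one actor moves at a step if and only if $\varphi$ changes. The total number of moves is constant on a class, so $n_++n_-$ is constant, and so is $m-2n_-$.

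Either agreement or disagreement occupies at most three waves. The corresponding count $n_\pm$ lies in $\{0,1,2\}$. If it equals $2$ for some history in the class, there are three such waves, they are consecutive, and they contain both joint states of that kind. The value $0$ is then impossible in this class, since it would require a single joint state on all three waves. So $n_\pm$ varies by at most one, and $m-\underline m\in\{0,2\}$, where $\underline m$ is the minimum of $m$ on the class.

Set $w_R(x)=\varepsilon\,\nu(\theta^2)\,\theta^{-\underline m(x)}/g_R(x)$, again with $\varepsilon$ small. By Eq.~\ref{eq:mix} with $\lambda^2$ in place of $\lambda$, we have $\sum_RP_R(x)w_R(x)=\varepsilon$ for every $x$.

In both constructions every type has influence, and the observed pairs are distributed exactly as independent fair coin tosses. \qed

\begin{thebibliography}{99}\small

\bibitem{cf} N.~A. Christakis and J.~H. Fowler. The spread of obesity in a large social network over 32 years. \emph{New England Journal of Medicine}, 357:370--379, 2007.

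\bibitem{st} C.~R. Shalizi and A.~C. Thomas. Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods \& Research}, 40:211--239, 2011.

\bibitem{vg} G.~Ver Steeg and A.~Galstyan. Statistical tests for contagion in observational social network studies. In \emph{AISTATS}, PMLR 31:563--571, 2013. arXiv:1211.4889.

\bibitem{oc} A.~J. O'Malley and N.~A. Christakis. Longitudinal analysis of large social networks: Estimating the effect of health traits on changes in friendship ties. \emph{Statistics in Medicine}, 30, 2011.

\bibitem{nn} H.~Noel and B.~Nyhan. The ``unfriending'' problem: The consequences of homophily in friendship retention for causal estimates of social influence. \emph{Social Networks}, 33, 2011. arXiv:1009.3243.

\bibitem{bn} F.~Bartolucci and V.~Nigro. A dynamic model for binary panel data with unobserved heterogeneity admitting a $\sqrt n$-consistent conditional estimator. \emph{Econometrica}, 78:719--733, 2010.

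\bibitem{df} P.~Diaconis and D.~Freedman. De Finetti's theorem for Markov chains. \emph{Annals of Probability}, 8:115--130, 1980.

\bibitem{akm} A.~Anagnostopoulos, R.~Kumar and M.~Mahdian. Influence and correlation in social networks. In \emph{KDD}, pages 7--15, 2008.

\bibitem{ssp} C.~Steglich, T.~A.~B. Snijders and M.~Pearson. Dynamic networks and behavior: Separating selection from influence. \emph{Sociological Methodology}, 40, 2010.

\bibitem{ms} E.~McFowland III and C.~R. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. \emph{Journal of the American Statistical Association}, 118, 2023.

\bibitem{et} N.~Egami and E.~J. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. \emph{Journal of the Royal Statistical Society B}, 86, 2024.

\bibitem{clark} D.~A. Clark. Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197, 2026.

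\bibitem{chamberlain} G.~Chamberlain. Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press, 1985.

\bibitem{hk} B.~E. Honor\'e and E.~Kyriazidou. Panel vector autoregressions with binary data. In \emph{Panel Data Econometrics: Theory}, pages 197--223. Academic Press, 2019.

\bibitem{hhkw} B.~E. Honor\'e, L.~Hu, E.~Kyriazidou and M.~Weidner. Simultaneity in binary outcome models with an application to employment for couples. \emph{Empirical Economics}, 2023. arXiv:2207.07343.

\bibitem{dgs} K.~Dano, B.~S. Graham and Y.~Sbai Sassi. Homophily and transitivity in dynamic network formation. arXiv:2609.14049, 2026.

\bibitem{bc} M.~Browning and J.~M. Carro. Dynamic binary outcome models with maximal heterogeneity. \emph{Journal of Econometrics}, 178, 2014.

\bibitem{dkk} V.~Didelez, S.~Kreiner and N.~Keiding. Graphical models for inference under outcome-dependent sampling. \emph{Statistical Science}, 25, 2010.

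\bibitem{kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{caussinus} H.~Caussinus. Contribution \`a l'analyse statistique des tableaux de corr\'elation. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 29, 1965.

\bibitem{winkler} I.~Winkler, D.~Panknin, D.~Bartz, K.-R. M\"uller and S.~Haufe. Validity of time reversal for testing Granger causality. \emph{IEEE Transactions on Signal Processing}, 64, 2016.

\end{thebibliography}

\end{document}
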